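\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title{A Short Proof of Asymptotic Normality\\ under Endogenous Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Alejo, Galvao, Martinez-Iriarte, and Montes-Rojas (2024) estimate linear
models with endogenous heteroskedasticity by a control function method. Their main
theorem gives the influence function and the normal limit of the estimator. This paper
gives a short, self-contained proof of that theorem. The estimator consists of three
least squares fits, and the error of each fit solves an exact linear equation. Laws of
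large numbers and the central limit theorem then finish the argument. When the
first-stage variance is linear in its parameters, we use only the original assumptions.
For a general skedastic function, we spell out the regularity that the original proof
takes for granted, and we show that the theorem is false without some such condition.
\end{abstract}

\section{Introduction}

This paper revisits the large-sample theory of the control function (CF) estimator of
Alejo, Galvao, Martinez-Iriarte, and Montes-Rojas (2024), henceforth AGMM. In their
model an endogenous regressor shifts the scale of the structural error, and two-stage
least squares can be inconsistent. Building on Florens, Heckman, Meghir, and Vytlacil
(2008), they fit the mean and the variance of the first stage, standardize the residual,
and add polynomial terms in it to the outcome regression. Their Theorem~1 states that
the resulting estimator is asymptotically linear and normal.

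Their proof first stacks the first-stage moments, expands them by Taylor's theorem,
computes a Jacobian with nine blocks, and inverts its expectation. It then expands the
second-stage normal equations. We instead treat each of the three fits the way one
treats ordinary least squares (OLS), by writing its normal equation exactly as
\[
(\text{matrix})\times(\text{estimation error})
=(\text{mean-zero average})+(\text{matrix})\times(\text{earlier errors}).
\]
It remains only to find the limits of the matrices. There is no stacked system, no
partitioned inverse, and no Taylor remainder. The rates of convergence and the
consistency of the second stage need no separate arguments. The proof, first stage
included, takes about a page and uses no result of AGMM.

One qualification is needed. For a general skedastic function, the printed assumptions
do not justify the first Taylor expansion in AGMM, and we give an example in which they
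all hold and the theorem fails. We therefore state the missing regularity as
Assumption~\ref{a:tacit}. It is used only at the point where AGMM assert that
expansion. It is not needed for the linear skedastic model of their simulations and
their main empirical specification.

Two-step estimators have a long literature, and our tools come from it. The closest
arguments are those for generated regressors in Pagan (1984), Murphy and Topel (1985),
and Wooldridge (2010, Appendix~6A), which AGMM follow. Our last step is a compact form
of that argument, which needs the first-stage expansion as an input. The standard way
to handle all stages together is to stack the moments, as in Newey (1984) and Newey and
McFadden (1994, Theorem~6.1). That route requires joint consistency and a continuous,
dominated Jacobian for the whole system, which is more than we assume. Kuchibhotla
(2018) expands smooth estimators by a fixed point theorem. It is known that estimating
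the mean has no first-order effect on a regression of squared residuals; see Amemiya
(1977) and Davidian and Carroll (1987). To make the nonlinear fit exactly linear we use
Carath\'eodory's form of the derivative; see Kuhn (1991) and Acosta and Delgado (1994).
What we add is the reduction of the whole theorem to three identities, and the
counterexample.

Section~\ref{s:model} sets out the model and the estimator, and Section~\ref{s:limit}
states the theorem. Section~\ref{s:examples} examines three skedastic functions, and
Section~\ref{s:conclusion} concludes. The proof of the theorem is in Appendices~A.1
and~A.2. The rest of the Appendix concerns only the role of Assumption~\ref{a:tacit}.

\section{The model and the control function estimator}\label{s:model}

\subsection{Model}

Let $X$ be a vector of covariates that includes a constant, let $Z$ be a vector of
instruments, and put $T=(Z',X')'$. The outcome $Y$ and the endogenous regressor $D$
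satisfy
\begin{align}
Y&=D\alpha_1+X'\alpha_2+g(D,X)\varepsilon,\label{e:Y}\\
D&=T'\pi+h(T;\gamma)V.\label{e:D}
\end{align}

\begin{assumption}\label{a:model}
The sample is i.i.d.\ from \eqref{e:Y}--\eqref{e:D}, with $E[V|T]=0$, $E[V^2|T]=1$, and
$h(T;\gamma)>0$. The function $g$ is a polynomial, and $E[\varepsilon|D,T]=r(V)$ for a
polynomial $r$ with no constant term.
\end{assumption}

We write $\phi=(\pi',\gamma')'$ for the true first-stage parameter and
$\varphi=(p',c')'$ for a generic value. A function written without its parameter is
evaluated at the true value. Sample averages are denoted by $E_n$, and $\|\cdot\|$ is
the Euclidean or operator norm. For the first stage, define
\[
e=D-T'\pi,\qquad s(c)=h(T;c)^2,\qquad S(c)=\nabla_c s(c),\qquad \xi=e^2-s.
\]
For the second stage, let $V(\varphi)=(D-T'p)/h(T;c)$. The regressor vector $R(\varphi)$
lists $D$, $X$, and the distinct products of the monomials in the specification of $g$
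with $V(\varphi)^j$, $1\le j\le\deg r$. Multiplying out $g(D,X)r(V)$ gives a vector
$\alpha$, with first entry $\alpha_1$, such that
$R'\alpha=D\alpha_1+X'\alpha_2+g(D,X)r(V)$. Put
\[
U(\varphi)=Y-R(\varphi)'\alpha,\qquad J(\varphi)=\nabla_\varphi R(\varphi),\qquad
b(\varphi)=U(\varphi)J(\varphi)-R(\varphi)\alpha'J(\varphi),
\]
so that $b(\varphi)$ is the Jacobian of $R(\varphi)U(\varphi)$. Since $e=hV$,
$\xi=h^2(V^2-1)$, and $U=g(D,X)(\varepsilon-r(V))$, Assumption~\ref{a:model} gives
\begin{equation}\label{e:zero}
E[e|T]=0,\qquad E[\xi|T]=0,\qquad E[U|D,T]=0.
\end{equation}

\subsection{Estimator}

First, regress $D$ on $T$ to get $\hat\pi$ and the residual $\hat e=D-T'\hat\pi$. Next,
obtain $\hat\gamma$ from the least squares criterion $M_n(c)=E_n[(\hat e^2-s(c))^2]$,
and set $\hat\phi=(\hat\pi',\hat\gamma')'$. Last, regress $Y$ on $\hat R=R(\hat\phi)$ to
get $\hat\alpha$. With $\hat S=S(\hat\gamma)$, the normal equations are
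\begin{equation}\label{e:normal}
E_n[T\hat e]=0,\qquad E_n[\hat S(\hat e^2-s(\hat\gamma))]=0,\qquad
E_n[\hat R(Y-\hat R'\hat\alpha)]=0.
\end{equation}
We allow any estimator that solves \eqref{e:normal} with probability approaching one.

\section{Limiting distribution}\label{s:limit}

\subsection{Regularity conditions}

Assumption~\ref{a:model} comes from Assumptions 1 and 3--6 of AGMM. The next two
conditions are contained in their Assumptions 2 and 8, and in their Assumption 9,
respectively.

\begin{assumption}\label{a:first}
The map $c\mapsto h(T;c)$ is twice differentiable. The vectors $T$, $S$, $Te$, and
$S\xi$ are square integrable, and $E[TT']$ and $E[SS']$ are nonsingular.
\end{assumption}

\begin{assumption}\label{a:second}
The matrix $Q=E[RR']$ is nonsingular, and $RU$ is square integrable. On a ball around
$\phi$, the regressors $R(\varphi)$ are defined (that is, $h(T;c)\neq0$), and
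$E_n[R(\varphi)R(\varphi)']$ and $E_n[b(\varphi)]$ converge uniformly in probability to
their expectations.\footnote{AGMM write $U$ without an argument in this uniform law. They
define it by $Y=R(\phi)'\alpha+U$, differentiate it in $\phi$ when proving their theorem,
and apply the law to fitted residuals when proving their Lemma~3. We therefore read it as
$U(\varphi)$.}
\end{assumption}

In proving their Proposition~1, AGMM take the consistency of $\hat\gamma$ from the
theory of nonlinear least squares. They then assert, without bounding it, that the
Taylor remainder of the first-stage moments is $o_p(\|\hat\phi-\phi\|)$. The following
condition takes the place of those two assertions.

\begin{assumption}\label{a:tacit}
(i) For some integrable random variable $L$ and all $c$ in a ball around $\gamma$,
\[
\|S(c)\|^2\le L\qquad\text{and}\qquad |\xi|\,\|S(c)-S\|\le L\|c-\gamma\|.
\]
(ii) The chosen solution of \eqref{e:normal} satisfies $\hat\gamma\pto\gamma$.
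\end{assumption}

Part (ii) only selects a solution, as the next result shows. Its two parts adapt
classical arguments of Cram\'er (1946) and Jennrich (1969).

\begin{proposition}\label{p:root}
Let Assumptions \ref{a:model} and \ref{a:first} hold.
(a) Under Assumption \ref{a:tacit}(i), the second equation in \eqref{e:normal} has a
consistent solution.
(b) Let $\Gamma$ be a compact set with $\gamma$ in its interior. Suppose that
$P(s(c)\neq s)>0$ for every $c\neq\gamma$ in $\Gamma$, and that
$F=\sup_{c\in\Gamma}|s(c)-s|$ satisfies $E[F^2+F|\xi|]<\infty$. Then any minimizer of
$M_n$ over $\Gamma$ is a consistent solution.
\end{proposition}

\subsection{Main result}

Let $B=E[b]=E[UJ-R\alpha'J]$, and define $\psi_\phi=(\psi_\pi',\psi_\gamma')'$ by
\[
\psi_\pi=E[TT']^{-1}Te,\qquad \psi_\gamma=E[SS']^{-1}S\xi.
\]
Because $S=2h\nabla_\gamma h$, we have
$\psi_\gamma=\tfrac12E[\nabla_\gamma h\nabla_\gamma h'h^2]^{-1}\nabla_\gamma h\,(V^2-1)h^3$.
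Thus $\psi_\phi$ is the first-stage influence function of AGMM.

\begin{theorem}[AGMM, Theorem 1]\label{t:main}
Let Assumptions \ref{a:model}--\ref{a:tacit} hold, and put
$\psi_\alpha=Q^{-1}(RU+B\psi_\phi)$ and $\Omega_\alpha=E[\psi_\alpha\psi_\alpha']$. Then
\begin{equation}\label{e:main}
\sqrt n(\hat\alpha-\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\psi_{\alpha,i}+o_p(1)
\dto\mathcal N(0,\Omega_\alpha).
\end{equation}
\end{theorem}

\begin{remark}
Assumption \ref{a:tacit} is used only in Step 2 of the proof, whose conclusion is
equivalent to
\[
E[SS'](\hat\gamma-\gamma)=E_n[S\xi]+o_p(n^{-1/2}+\|\hat\phi-\phi\|).
\]
The last block of the expansion asserted by AGMM implies this relation. Hence any other
condition that justifies their expansion can replace Assumption \ref{a:tacit}, with
Steps 1 and 3 unchanged.
\end{remark}

\begin{remark}
AGMM also allow $h\equiv1$ with no restriction on $E[V^2|T]$. There is then no $\gamma$
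to estimate. The theorem holds with $\phi=\pi$ and without Assumption \ref{a:tacit}:
simply omit Step 2.
\end{remark}

\begin{remark}
By \eqref{e:zero}, $B=-E[R\alpha'J]$, and $RU$ is uncorrelated with $\psi_\phi$, which is
a function of $(D,T)$. The variance therefore has the familiar generated-regressor form
$\Omega_\alpha=Q^{-1}\big(E[RR'U^2]+BE[\psi_\phi\psi_\phi']B'\big)Q^{-1}$.
\end{remark}

\section{Illustrative examples}\label{s:examples}

The first two examples are the skedastic models that AGMM propose. The third shows that
Assumption~\ref{a:tacit} cannot be dropped in general. We write $|T|$ for the vector of
absolute values of the entries of $T$.

\subsection{Linear skedastic function}

Let $s(c)$ be linear in $c$, for instance $s(c)=|T|'c$. Then $S(c)=S$, and
Assumption~\ref{a:tacit}(i) holds with $L=\|S\|^2$. The matrices averaged in Step~2 do
not depend on $\hat\gamma$, so part (ii) is never used. Theorem~\ref{t:main} thus holds
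under Assumptions \ref{a:model}--\ref{a:second} alone.

\subsection{Exponential skedastic function}

Let $s(c)=\exp(|T|'c)$ and $c_*=\gamma+\delta(1,\dots,1)'$ with $\delta>0$. For
$\|c-\gamma\|\le\delta$ we have $s(c)\le s(c_*)$, so both inequalities in
Assumption~\ref{a:tacit}(i) hold with $L=\|S(c_*)\|^2+|\xi|\,\|T\|^2s(c_*)$. Since
$E[\,|\xi|\mid T]\le2s(c_*)$, we get $E[L]\le3E\|S(c_*)\|^2$. It is therefore enough for
part (i) that $S(c_*)$ be square integrable for some $\delta>0$.

\subsection{A skedastic function for which the theorem fails}

Let $X=1$, and let $Z$ and $V$ be independent and uniform on $(0,1)$ and
$(-\sqrt3,\sqrt3)$. Set
\[
D=Z+V,\qquad Y=D+(1+D)V,
\]
so that $\varepsilon=V$ and $R=(D,1,V,DV)'$. Take a smooth $\chi:\mathbb R\to[0,1]$ with
$\chi(u)=0$ for $|u|\le1$ and $\chi(u)=1$ for $|u|\ge2$. Let $\gamma=0$ and
\[
s(c)=1+c+50\,\chi(cZ^{-2/3}),\qquad c\in\Gamma=[-\bar c,\bar c\,],
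\]
where $\bar c\in(0,1/2]$ is sufficiently small. Let $\hat\gamma$ minimize $M_n$ over
$\Gamma$.

\begin{proposition}\label{p:counter}
This design satisfies Assumptions 1--9 of AGMM, and $\hat\gamma$ is consistent, but the
expansion in \eqref{e:main} is false.
\end{proposition}

The reason is that moving $c$ by $n^{-1/2}$ ruins the fit at about $n^{1/4}$
observations with small $Z$. Derivatives at $c=0$ do not detect this.

\section{Conclusion}\label{s:conclusion}

The limiting distribution of the CF estimator can be read off its three normal
equations, once each is written as an exact linear equation for the estimation error.
Beyond the conditions of AGMM, the argument needs only a consistent solution and a
domination condition for the variance fit, and only when that fit is nonlinear.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}
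\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Averages at an estimated parameter}

We use a standard fact (Newey and McFadden, 1994, Lemma~4.3) and include its proof.

\begin{lemma}\label{l:lln}
Let $a(c)$ be a matrix-valued function of one observation. Suppose that, on a ball around
$\gamma$, it is continuous in $c$ and bounded in norm by an integrable random variable.
If $\hat\gamma\pto\gamma$, then $E_n[a(\hat\gamma)]\pto E[a(\gamma)]$.
\end{lemma}

\begin{proof}
Let $\omega_\delta=\sup_{\|c-\gamma\|\le\delta}\|a(c)-a(\gamma)\|$. By Markov's
inequality,
\[
P\big(\|E_n[a(\hat\gamma)-a(\gamma)]\|>\eta\big)
\le P(\|\hat\gamma-\gamma\|>\delta)+E[\omega_\delta]/\eta.
\]
Let $n\to\infty$ and then $\delta\to0$. The bound vanishes by dominated convergence, and
the law of large numbers applies to $E_n[a(\gamma)]$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

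All identities and bounds below hold with probability approaching one. By \eqref{e:zero}
and Assumptions \ref{a:first} and \ref{a:second}, the vectors $Te$, $S\xi$, and $RU$ have
mean zero and finite variance. For any such vector $w$ we have $E_n[w]=O_p(n^{-1/2})$.
So, if $G_n\pto G$ with $G$ nonsingular,
\begin{equation}\label{e:solve}
G_nx_n=E_n[w]+o_p(n^{-1/2})\quad\Longrightarrow\quad
x_n=E_n[G^{-1}w]+o_p(n^{-1/2})=O_p(n^{-1/2}).
\end{equation}
We apply this once to each equation in \eqref{e:normal}.

\medskip\noindent\textbf{Step 1: the first-stage mean.} The first normal equation is
\begin{equation}\label{e:id1}
E_n[TT']\,(\hat\pi-\pi)=E_n[Te].
\end{equation}
By \eqref{e:solve}, $\hat\pi-\pi=E_n[\psi_\pi]+o_p(n^{-1/2})$. It follows that
\begin{equation}\label{e:max}
\max_{i\le n}|\hat e_i-e_i|\le\|\hat\pi-\pi\|\max_{i\le n}\|T_i\|=o_p(1),
\end{equation}
because
$P(\max_i\|T_i\|>\eta\sqrt n)\le\eta^{-2}E\big[\|T\|^21\{\|T\|>\eta\sqrt n\}\big]\to0$
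for every $\eta>0$.

\medskip\noindent\textbf{Step 2: the first-stage variance.} Let
\[
k(c)=S(c)\big(s(c)-s\big)-\xi\big(S(c)-S\big).
\]
This function vanishes at $\gamma$ and has derivative $K=SS'-\xi\nabla_c S$ there. By
Assumption~\ref{a:tacit}(i), $\|k(c)\|\le2L\|c-\gamma\|$ near $\gamma$, and hence
$\|K\|\le2L$. Define its slope by $A(\gamma)=K$ and
\[
A(c)=K+\frac{\big(k(c)-K(c-\gamma)\big)(c-\gamma)'}{\|c-\gamma\|^2},\qquad c\neq\gamma.
\]
Then $k(c)=A(c)(c-\gamma)$, the matrix $A(c)$ is continuous in $c$, and $\|A(c)\|\le6L$
near $\gamma$. Since
\[
\hat S\big(\hat e^2-s(\hat\gamma)\big)=S\xi-k(\hat\gamma)+\hat S(\hat e^2-e^2)
\qquad\text{and}\qquad \hat e-e=-T'(\hat\pi-\pi),
\]
the second normal equation is
\begin{equation}\label{e:id2}
E_n[A(\hat\gamma)]\,(\hat\gamma-\gamma)
=E_n[S\xi]-E_n[(\hat e+e)\hat ST']\,(\hat\pi-\pi).
\end{equation}
By Lemma~\ref{l:lln} and \eqref{e:zero}, the matrix on the left converges to
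$E[K]=E[SS']$. The matrix on the right differs from $2E_n[e\hat ST']$ by at most
$\max_i|\hat e_i-e_i|\,E_n[\sqrt L\|T\|]$, which is $o_p(1)$ by \eqref{e:max}.
Lemma~\ref{l:lln}, with the integrable bound $\sqrt L\|Te\|$, gives
$E_n[e\hat ST']\pto E[eST']=0$. So \eqref{e:solve} yields
$\hat\gamma-\gamma=E_n[\psi_\gamma]+o_p(n^{-1/2})$.

\medskip\noindent\textbf{Step 3: the second stage.} The third normal equation reads
$E_n[\hat R\hat R'](\hat\alpha-\alpha)=E_n[R(\hat\phi)U(\hat\phi)]$. The Jacobian
$b(\varphi)$ of $R(\varphi)U(\varphi)$ is continuous on the ball in
Assumption~\ref{a:second}. Integrating it from $\phi$ to $\hat\phi$ gives
\begin{equation}\label{e:id3}
E_n[\hat R\hat R']\,(\hat\alpha-\alpha)=E_n[RU]+B_n(\hat\phi-\phi),\qquad
B_n=\int_0^1E_n\big[b\big(\phi+t(\hat\phi-\phi)\big)\big]\,dt.
\end{equation}
The two expectations in Assumption~\ref{a:second} are continuous in $\varphi$, since they
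are uniformly approximated by realizations of continuous sample averages. As
$\hat\phi\pto\phi$, uniform convergence gives $E_n[\hat R\hat R']\pto Q$ and $B_n\pto B$.
By Steps 1 and 2, the right side of \eqref{e:id3} is then
$E_n[RU+B\psi_\phi]+o_p(n^{-1/2})$. Now \eqref{e:solve} gives
$\hat\alpha-\alpha=E_n[\psi_\alpha]+o_p(n^{-1/2})$, and the central limit theorem gives
\eqref{e:main}. \qed

\subsection{Proof of Proposition \ref{p:root}}

(a) Let $\tilde\gamma$ minimize $M_n$ over $\|c-\gamma\|\le n^{-1/4}$, so that
$\tilde\gamma\pto\gamma$. The algebra and the limits in Step~2, applied at
$\tilde\gamma$, give
\[
\tfrac12\nabla M_n(\tilde\gamma)
=\big(E[SS']+o_p(1)\big)(\tilde\gamma-\gamma)+O_p(n^{-1/2}).
\]
Minimality implies $(\tilde\gamma-\gamma)'\nabla M_n(\tilde\gamma)\le0$. Since $E[SS']$ is
positive definite, $\tilde\gamma-\gamma=O_p(n^{-1/2})$. With probability approaching one,
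$\tilde\gamma$ is therefore interior and $\nabla M_n(\tilde\gamma)=0$.

(b) We use the following uniform law (Jennrich, 1969; Newey and McFadden, 1994,
Lemma~2.4). If the data are i.i.d., and $a(\theta)$ is continuous on a compact set and
bounded there by an integrable random variable, then $E[a(\theta)]$ is continuous and
$E_n[a(\theta)]$ converges to it uniformly in probability. With $\Delta(c)=s(c)-s$,
\[
M_n(c)-M_n(\gamma)=E_n[\Delta(c)^2-2\xi\Delta(c)]-2E_n[(\hat e^2-e^2)\Delta(c)].
\]
Uniformly in $c$, the last average is at most
$\|\hat\pi-\pi\|\,E_n\big[F\|T\|(2|e|+\max_i|\hat e_i-e_i|)\big]=o_p(1)$ in absolute
value. The first average converges uniformly to $E[\Delta(c)^2]$, which is continuous and
vanishes only at $\gamma$. So any minimizer is consistent. With probability approaching
one it is interior, and hence solves the normal equation. \qed

\subsection{Proof of Proposition \ref{p:counter}}

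Assumptions 1--6 of AGMM hold with $g=1+D$ and $r(V)=V$. Here $\alpha=(1,0,1,1)'$ and
$U=0$. The entries of $R$ are linearly independent polynomials in $(Z,V)$, so $Q$ is
nonsingular, which is their Assumption~7. The function $h$ is smooth in $c$, $S=1$, and
$T$, $e$, and $\xi=V^2-1$ are bounded. This gives their Assumption~8.

Next, $1/2\le s(c)\le52$ and $|S(c)|\le CZ^{-2/3}$ on $\Gamma$ for a constant $C$. On a
compact neighborhood of $\phi$, therefore, $R(\varphi)$ is bounded and $\|b(\varphi)\|$ is
at most a multiple of the integrable variable $Z^{-2/3}$. The uniform law quoted in
Appendix~A.3 applies. It also makes $E[R(\varphi)R(\varphi)']$ continuous, and hence
uniformly nonsingular if the neighborhood is small. This gives their Assumption~9.
Finally, $s(c)-s=c$ whenever $Z^{2/3}\ge1/2$, so $\hat\gamma$ is consistent by
Proposition~\ref{p:root}(b).

Suppose that the expansion in \eqref{e:main} holds. Step~1 is still valid. So are
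\eqref{e:id3} and the limits of its two matrices, which need only $\hat\phi\pto\phi$.
Comparing them with \eqref{e:main} gives
\[
\big(B_\gamma+o_p(1)\big)\hat\gamma=B_\gamma E_n[\xi]+o_p(n^{-1/2}),
\]
where $B_\gamma=\tfrac12E[R(1+D)V]=\tfrac12Q(0,0,1,1)'\neq0$ is the last column of $B$.
Hence $\sqrt n\hat\gamma\dto\mathcal N(0,4/5)$, and the event
$\mathcal E_n=\{1\le\sqrt n|\hat\gamma|\le2\}$ has a positive limiting probability.

Let $N_1$ and $N_2$ count the observations with $Z_i^{2/3}\le\tfrac12n^{-1/2}$ and with
$Z_i^{2/3}\le2n^{-1/2}$. They are binomial with means $2^{-3/2}n^{1/4}$ and
$2^{3/2}n^{1/4}$, so $N_1\pto\infty$ and $N_2/N_1\pto8$. On $\mathcal E_n$, the number
$\chi_i=\chi(\hat\gamma Z_i^{-2/3})$ equals one in the first group and zero outside the
second. Put $\hat\xi=\hat e^2-1$. By Step~1, $E_n[\hat\xi]=O_p(n^{-1/2})$, and with
probability approaching one $\hat\xi_i-\hat\gamma\le3$ for all $i$. When this bound and
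$\mathcal E_n$ both hold,
\begin{align*}
n\big(M_n(\hat\gamma)-M_n(0)\big)
&=n\hat\gamma^2-2n\hat\gamma E_n[\hat\xi]
 +\sum_{i=1}^n\big(2500\chi_i^2-100\chi_i(\hat\xi_i-\hat\gamma)\big)\\
&\ge-4\sqrt n\,\big|E_n[\hat\xi]\big|+2500N_1-300N_2.
\end{align*}
The last expression tends to infinity in probability. This contradicts
$M_n(\hat\gamma)\le M_n(0)$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item \textsc{Acosta, E., and C. Delgado} (1994): ``Fr\'echet vs.\ Carath\'eodory,''
\emph{American Mathematical Monthly}, 101, 332--338.

\item \textsc{Alejo, J., A. F. Galvao, J. Martinez-Iriarte, and G. Montes-Rojas} (2024):
``Endogenous Heteroskedasticity in Linear Models,'' arXiv:2412.02767. Numbering follows
the version dated September 2026.

\item \textsc{Amemiya, T.} (1977): ``A Note on a Heteroscedastic Model,''
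\emph{Journal of Econometrics}, 6, 365--370.

\item \textsc{Cram\'er, H.} (1946): \emph{Mathematical Methods of Statistics}.
Princeton University Press.

\item \textsc{Davidian, M., and R. J. Carroll} (1987): ``Variance Function Estimation,''
\emph{Journal of the American Statistical Association}, 82, 1079--1091.

\item \textsc{Florens, J. P., J. J. Heckman, C. Meghir, and E. Vytlacil} (2008):
``Identification of Treatment Effects Using Control Functions in Models with Continuous,
Endogenous Treatment and Heterogeneous Effects,'' \emph{Econometrica}, 76, 1191--1206.

\item \textsc{Jennrich, R. I.} (1969): ``Asymptotic Properties of Non-Linear Least Squares
Estimators,'' \emph{Annals of Mathematical Statistics}, 40, 633--643.

\item \textsc{Kuchibhotla, A. K.} (2018): ``Deterministic Inequalities for Smooth
M-estimators,'' arXiv:1809.05172.

\item \textsc{Kuhn, S.} (1991): ``The Derivative \`a la Carath\'eodory,''
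\emph{American Mathematical Monthly}, 98, 40--44.

\item \textsc{Murphy, K. M., and R. H. Topel} (1985): ``Estimation and Inference in
Two-Step Econometric Models,'' \emph{Journal of Business \& Economic Statistics}, 3,
370--379.

\item \textsc{Newey, W. K.} (1984): ``A Method of Moments Interpretation of Sequential
Estimators,'' \emph{Economics Letters}, 14, 201--206.

\item \textsc{Newey, W. K., and D. McFadden} (1994): ``Large Sample Estimation and
Hypothesis Testing,'' in \emph{Handbook of Econometrics}, vol.~4, 2111--2245. Elsevier.

\item \textsc{Pagan, A.} (1984): ``Econometric Issues in the Analysis of Regressions with
Generated Regressors,'' \emph{International Economic Review}, 25, 221--247.

\item \textsc{Wooldridge, J. M.} (2010): \emph{Econometric Analysis of Cross Section and
Panel Data}, 2nd ed. MIT Press.

\end{list}

\end{document}
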